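# The Statistical Price of Fenchel-Young Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regularized prediction function such as sparsemax defines a probabilistic model, which can be fitted with its Fenchel-Young loss or by maximum likelihood. Both methods are consistent. In this paper, we ask how much more data the first one needs. For any generalized entropy with positive curvature, we show that the worst-case answer is the smoothness of the loss divided by its mixability constant. The formula is asymptotically exact up to a factor of four, and it gives finite-sample bounds with no assumption on the features or the weights. For Tsallis entropies of order $1\le\alpha\le2$ over $d$ classes, the price is of order $d^{\alpha-1}$, which is exponential in structured prediction. We then show that sparsemax marks the exact limit up to which another convex loss can avoid this price. For $\alpha\le 2$, the negative log-likelihood is itself convex. For $\alpha>2$ and $d\ge4$, every consistent convex loss has worst-case squared error of order at least $n^{-2/\alpha}$ after $n$ samples. The Fenchel-Young loss attains this exponent, while maximum likelihood achieves $n^{-1}\log n$.

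## 1 Introduction

Probabilistic classifiers are built from two parts: a map from scores to probabilities, and a loss with which to learn the scores. Blondel, Martins and Niculae (2020) showed how to obtain both from a single generalized entropy. Shannon's entropy yields the softmax and the logistic loss. Other entropies yield **sparse** maps, such as sparsemax (Martins and Astudillo, 2016) and entmax (Peters et al., 2019), together with convex losses that have a separation margin.

With Shannon's entropy, minimizing this Fenchel-Young loss amounts to maximizing the likelihood. Blondel et al. (2020, §4.1) point out that the two procedures differ for other entropies, and that the likelihood need not be concave. They also show that their loss is Fisher consistent, so the difference disappears with unlimited data from the model. With limited data, it may not. How many samples does the Fenchel-Young loss give up? Could another convex loss recover them?

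**This paper.** We answer both questions for well-specified linear models, with errors measured in total variation.

We attach to each entropy a **condition number** $\kappa$ and show that it is the worst-case price of the Fenchel-Young loss relative to maximum likelihood. We compute $\kappa$ for the concave entropy families of Blondel et al. (2020) and relate it to the separation margin. For Tsallis entropies, we determine the risk at every sample size, and we compare the Fenchel-Young loss with **all** consistent convex losses. Table 1 summarizes these rates.

**Table 1: Worst-case squared total variation error for Tsallis entropies**, with $k$ weights, $d\ge4$ classes and $n$ samples. Logarithmic factors are omitted and errors are capped at one.

| Order | Fenchel-Young loss | Best convex loss | Maximum likelihood |
|---|---|---|---|
| $1<\alpha\le2$ | $d^{\alpha-1}k/n$ | $k/n$ | $k/n$ |
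| $\alpha>2$ | $(d^{\alpha-1}k/n)^{2/\alpha}$ | $(k/n)^{2/\alpha}$ for fixed $d$ | $k/n$ |

**Previous papers.** The closest results convert the excess risk of a proper loss into a distance between distributions (Bao and Takatsu, 2024). For Tsallis entropies, Beretta et al. (2026) found the sharp constants in this conversion. Such inequalities do not show that a trained model incurs the error they allow, nor that other losses incur it too. Our lower bounds establish both. We discuss the origins of our proof techniques in §6.

**Notation.** We write $\triangle^d$ for the probability simplex, $e_j$ for its vertices, and $\mathbf 1_S$ for the indicator vector of $S\subseteq[d]$. A distribution is *interior* if all its entries are positive. We set $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and $\chi^2_p(v)=\sum_j v_j^2/p_j$. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

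**Table of contents.**

- §2 Regularized prediction functions as statistical models;
- §3 Price of a Fenchel-Young loss;
- §4 Sample complexity of Tsallis losses;
- §5 Learning with other convex losses;
- §6 Related work;
- §7 Conclusion.

## 2 Regularized prediction functions as statistical models

In this section, we recall the two losses associated with an entropy (§2.1) and define the risk by which we compare them (§2.2).

### 2.1 Two losses for one model

**Assumptions.** We consider continuous functions $H:\triangle^d\to\mathbb R$, with $d\ge2$, that satisfy the following conditions. The first three are those of Blondel et al. (2020).

- **A.1.** $H$ vanishes at the vertices.
- **A.2.** $H$ is strictly concave.
- **A.3.** $H$ is invariant under permutations of the classes.
- **A.4.** $H$ is twice continuously differentiable at interior points, where $Q_p(v):=-v^\top\nabla^2H(p)v>0$ for every nonzero $v$ with zero sum.

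For scores $\theta\in\mathbb R^d$, let
$$F(\theta):=\max_{p\in\triangle^d}\ \langle\theta,p\rangle+H(p).$$
The maximizer $\hat y(\theta)=\nabla F(\theta)$ is the regularized prediction function. For a label $y\in[d]$, the **Fenchel-Young loss** and the **log loss** are
$$L(\theta;y):=F(\theta)-\theta_y,\qquad \ell_{\log}(\theta;y):=-\log\hat y_y(\theta).$$
Both are unchanged when a constant is added to all scores, and both have the following property.

> **Definition 1 (Consistent loss).** A loss $\ell:\mathbb R^d\times[d]\to[0,\infty]$ is *consistent* if, for every $\theta$, the function $\theta'\mapsto\mathbb E_{Y\sim\hat y(\theta)}\,\ell(\theta';Y)$ is finite at $\theta$ and is minimized exactly by those $\theta'$ with $\hat y(\theta')=\hat y(\theta)$.

**Example.** The Tsallis entropy of order $\alpha$ is $H(p)=(1-\sum_jp_j^\alpha)/(\alpha(\alpha-1))$. For $\alpha>1$, its Fenchel-Young loss has margin $m:=1/(\alpha-1)$, and
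$$\hat y_j(\theta)=\left[\frac{\theta_j-\tau(\theta)}{m}\right]_+^{m},\tag{1}$$
where the threshold $\tau(\theta)$ makes the entries sum to one. A class whose score is at least $m$ below the largest score has probability zero. The case $\alpha=2$ is sparsemax, and the limit $\alpha\to1$ is softmax.

### 2.2 Learning problems and risk

An input is a pair $x=(A,b)\in\mathbb R^{d\times k}\times\mathbb R^d$ of features and offsets. A weight vector $w\in\mathbb R^k$ predicts $p_w(x):=\hat y(Aw+b)$. This covers linear multi-class models, linear structured models, and linear corrections to a frozen model.

A *problem* consists of a distribution of inputs and a true weight vector $w^\star$, with labels drawn as $Y\sim p_{w^\star}(X)$. From $n$ independent examples, we compute
$$\hat w\in\operatorname*{argmin}_{w\in\mathbb R^k}\ \sum_{i=1}^n\ell(A_iw+b_i;Y_i).$$
Our bounds hold for any measurable tie-breaking rule. If the infimum is not attained, they hold for all sufficiently accurate approximate minimizers.

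> **Definition 2 (Risk of a loss).** The error of $w$ is
> $$\mathrm{err}(w):=\mathbb E_X\,\mathrm{TV}\big(p_w(X),p_{w^\star}(X)\big)^2.$$
> The risk $R_{n,k}(\ell)$ is the supremum of $\mathbb E\,\mathrm{err}(\hat w)$ over all problems with $k$ weights.

We place **no bound** on the features, the offsets or $w^\star$. We use total variation because it does not depend on $H$, and because it controls the regret of any bounded-cost decision based on the prediction.

## 3 Price of a Fenchel-Young loss

In this section, we define the condition number of an entropy and show that it governs the risk (§3.1). We then give examples (§3.2) and relate it to margins (§3.3).

### 3.1 Definition and main result

> **Definition 3 (Condition number).** Let
> $$\beta:=\sup_{p,v}\frac{\|v\|_1^2}{Q_p(v)},\qquad T:=\sup_{p,v}\frac{Q_p(v)}{\chi^2_p(v)},\qquad\kappa:=\beta T,$$
> where $p$ ranges over interior distributions and $v$ over nonzero vectors with zero sum.

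The constant $\beta$ is the **smoothness** of $L$ in the $\ell_\infty$ norm. The constant $1/T$ is the **mixability** of the proper loss with Bayes risk $H$ (van Erven et al., 2012). Rescaling $H$ leaves $\kappa$ unchanged, and $\kappa\ge1$ because $\|v\|_1^2\le\chi_p^2(v)$.

We call a problem *regular* if it has finitely many inputs, all its true distributions are interior, and no nonzero $w$ makes $Aw$ a constant vector for every input. On such a problem, $n\,\mathrm{err}(\hat w)$ converges in law for both losses. We define $\mathrm{price}(\ell)$ as the supremum, over regular problems, of $4/k$ times the mean of the limit.

> **Proposition 1 (Price of a Fenchel-Young loss).** Let $H$ satisfy A.1–A.4.
>
> 1. **Finite samples.** If $\kappa<\infty$, then for all $n$ and $k$,
> $$R_{n,k}(L)\le C\,\frac{\kappa\,k\log(nd)}{n},\qquad R_{n,k}(\ell_{\log})\le C\,\frac{k\log(nd\kappa)}{n}.$$
> 2. **Large samples.** Whether or not $\kappa$ is finite,
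> $$\mathrm{price}(\ell_{\log})=1,\qquad\frac\kappa4\le\mathrm{price}(L)\le\kappa.$$
> Moreover, $\liminf_{n}nR_{n,k}(L)\ge\kappa k/16$ for every $k$.

We prove the two parts in §A.1 and §A.2.

To interpret the formula, note that Shannon's entropy at temperature $t$ has $Q_p=t\chi_p^2$. A general entropy behaves as if its temperature depended on the prediction. Label noise at the hottest inputs moves the weights by an amount governed by $T$. At the coldest inputs, the prediction amplifies this movement by an amount governed by $\beta$. The Fenchel-Young loss pays the product whenever both kinds of input share a weight.

### 3.2 Examples

> **Proposition 2 (Condition numbers).** For $d\ge3$, the following hold.
>
> | Entropy | Order | $\kappa$ |
> |---|---|---|
> | Shannon | | $1$ |
> | Tsallis | $1<\alpha\le2$ | between $d^{\alpha-1}/3$ and $d^{\alpha-1}$ |
> | Norm, $1-\lVert p\rVert_\alpha$ | $1<\alpha\le2$ | $\Theta(d^{\alpha-1})$ |
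> | Squared norm, $\frac12(1-\lVert p\rVert_\alpha^2)$ | $1<\alpha\le2$ | $\Theta_\alpha(d^{2-2/\alpha})$ |
> | Tsallis | $\alpha>2$ | $\infty$ |
> | Tsallis or Rényi | $0<\alpha<1$ | $\infty$ |

The calculations are in §A.3. In particular, the sparsemax loss can need a factor of order $d$ more data than maximum likelihood in the same model.

### 3.3 Relation with separation margins

Growth with $d$ cannot be avoided by choosing a better entropy with the same margin.

> **Proposition 3 (Margin and price).** If $L$ has a separation margin, then
> $$\kappa\cdot\mathrm{margin}(L)\ \ge\ \frac{\lfloor\log_2d\rfloor}{2\log2}\,H\!\left(\tfrac12,\tfrac12,0,\dots,0\right).$$

The proof is in §A.4. The last factor only fixes the scale of $H$. The bound is attained up to a constant by the Tsallis entropy with $\alpha=1+1/\log d$, for $d\ge3$, which has margin $\log d$ and $\kappa\le e$. Sparse predictions are therefore available at a constant price, provided the margin grows logarithmically.

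## 4 Sample complexity of Tsallis losses

The lower bound of Proposition 1 is asymptotic, and it gives no rate when $\kappa=\infty$. In this section, we remove both limitations for Tsallis entropies.

> **Proposition 4 (Risk of Tsallis losses).** Let $\alpha>1$, $d\ge4$, $n\ge2k$ and $r=\max(\alpha,2)$. With constants depending only on $r$,
> $$c\min\left\{1,\frac{d^{\alpha-1}k}{n}\right\}^{2/r}\le R_{n,k}(L)\le C\left(\frac{d^{\alpha-1}k\log(nd)}{n}\right)^{2/r},$$
> whereas $R_{n,k}(\ell_{\log})\le Ck\log(nd)/n$.

The proof is in §A.5. The rate $k/n$ cannot be improved by any estimator, since these problems include estimating the biases of $k$ coins.

**Structured prediction.** Distribution regularization (Blondel et al., 2020, §7.1) treats each structure as a class, so $d$ is exponentially large. The lower bound already applies to multi-label classification, where $y\in\{0,1\}^M$ has score $\langle\theta,y\rangle$.

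Let $1<\alpha\le2$ and $2\le n\le2^{(\alpha-1)M}$. The construction in §A.5 then uses one weight and two inputs, with label scores
$$(\sigma w,-m,\dots,-m)\qquad\text{and}\qquad(zw,0,\dots,0)$$
for suitable $\sigma,z>0$. With probability at least $1/40$, the Fenchel-Young loss misestimates the marginal probability of the first label by a constant. Maximum likelihood has risk $O((M+\log n)/n)$. Hence the structured sparsemax loss can need **exponentially many samples** to learn one weight, even if inference is exact.

The offsets in this example only switch labels off. They can be replaced by a second learned weight, since minimizing over that weight gives back the same objective in $w$.

## 5 Learning with other convex losses

In this section, we ask whether the price is due to the Fenchel-Young construction or to convexity itself. The answer changes at sparsemax.

### 5.1 Up to sparsemax

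Consider separable entropies $H(p)=\sum_jh(p_j)$, where $h$ is continuous on $[0,1]$, is $C^3$ on $(0,1)$, and satisfies $h(0)=h(1)=0$. We assume that $\omega:=-h''$ is positive and that the margin $\int_0^1\omega$ is finite.

> **Proposition 5 (Convexity of the log loss).** The log loss is convex in $\theta$ for every $d$ if and only if both of the following hold.
>
> 1. The function $t\,\omega(t)$ is nondecreasing.
> 2. For every $d$, every interior $p$ and every $v$ with zero sum, $\displaystyle\sum_j\frac{\omega'(p_j)}{\omega(p_j)}v_j^2\le0$.
>
> For Tsallis entropies with $\alpha>1$, these conditions hold exactly when $\alpha\le2$.

The proof is in §A.6. For $1<\alpha\le2$, the factor $d^{\alpha-1}$ can thus be removed by a convex program, with no change to the model.

By (1), this program needs only the threshold that the Fenchel-Young loss already computes. With $p=\hat y(\theta)$ and $p_y>0$, a subgradient is $p_y^{1-\alpha}(\tilde p-e_y)$, where $\tilde p$ is the distribution proportional to $p_j^{2-\alpha}$ on the support of $p$. The log loss is infinite when $p_y=0$, so it acts as a barrier. In the absence of offsets, $w=0$ is a feasible starting point.

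### 5.2 Beyond sparsemax

> **Proposition 6 (Price of convexity).** Let $H$ be the Tsallis entropy of order $\alpha>2$.
>
> 1. **No convex loss improves the exponent.** Let $d\ge4$, and let $\ell$ be any consistent loss that is convex in $\theta$. There is $c_\ell>0$ such that, for all $n\ge2k$,
> $$R_{n,k}(\ell)\ge c_\ell\,(k/n)^{2/\alpha}.$$
> 2. **Maximum likelihood is hard.** For $d=3$, there is $c_\alpha>0$ such that approximating the minimum average log loss of an arbitrary dataset within $c_\alpha$ is NP-hard.

The proof is in §A.7. The first part does not require $\ell$ to be symmetric, differentiable or finite everywhere. Together with Proposition 4, it shows that beyond sparsemax the Fenchel-Young loss has the **best exponent of any consistent convex loss**.

The obstruction is geometric. To estimate rare classes at the optimal rate, a loss must become steep as their probabilities vanish. For $\alpha>2$, the set of scores that give a class positive probability is not convex. Part of its boundary lies in the interior of its convex hull, where every consistent convex loss is locally Lipschitz.

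## 6 Related work

### 6.1 Proper losses and fast rates

**Mixability.** Van Erven et al. (2012) expressed mixability as a ratio of curvatures, and van Erven et al. (2015) connected it to fast statistical rates. Inequality (5) below is an instance of their central condition. We combine it with a midpoint argument of the kind used for exp-concave losses (Mehta, 2017), and with the likelihood-ratio method of Barron and Cover (1991) and Wong and Shen (1995). Our bound for maximum likelihood is a direct application of that method, once Lemma 3 has removed the dependence on norms.

**Pinsker inequalities.** The value of $\beta$ for Tsallis entropies, including its divergence for $\alpha>2$ and $d\ge3$, is due to Beretta et al. (2026). Bao and Takatsu (2024) treat general proper losses through moduli of convexity. Proposition 3 uses the standard fact that a function strongly concave in $\ell_1$ has range at least of order $\log d$ on the simplex. Epasto et al. (2020) prove related trade-offs for soft maximum functions.

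### 6.2 Efficiency and convexity

**Inefficient estimators.** The mechanism behind Proposition 1 resembles the inefficiency of ordinary least squares under unequal variances (Bloomfield and Watson, 1975). Here the imbalance is created by the entropy. Feng et al. (2024) find the most efficient convex loss for linear regression with a given noise distribution. In Proposition 6, convexity changes the exponent of the rate. Its proof uses the derivative relation for binary composite losses (Reid and Williamson, 2010).

**Deformed exponential families.** Convexity of the threshold in (1) for $\alpha\le2$ is known from the theory of $q$-exponential families (Amari and Ohara, 2011), and convexity of the Tsallis log loss in that range follows quickly from it. Amid et al. (2019, Remark 1) state convexity for two classes. Proposition 5 adds an exact criterion for separable entropies with a margin.

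## 7 Conclusion

We showed that one number, computed from the curvature of an entropy, determines how much data its Fenchel-Young loss can waste. For Tsallis entropies up to sparsemax, the waste is polynomial in the number of classes, and another convex loss avoids it. Beyond sparsemax, it changes the exponent of the rate, and no consistent convex loss restores that exponent.

Our lower bounds concern a single empirical risk minimization on worst-case inputs. They do not rule out multi-stage methods that reweight the examples. The best dependence on $d$ that a convex loss can achieve for $\alpha>2$ also remains open.

## Appendix A. Proofs

### A.1 Proof of Proposition 1, part 1

For interior $p$ and $q$, the Bregman divergence of $-H$ is
$$B(q\|p)=\int_0^1(1-t)\,Q_{p+t(q-p)}(q-p)\,dt.$$
We prove a more general statement, which we also need in §A.5. Part 1 is the case $r=2$, $\beta_2=\beta$.

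> **Lemma 1.** Let $r\ge2$. Suppose that $Q_p\le T\chi_p^2$ and $B(q\|p)\ge\|q-p\|_1^r/(2\beta_r)$ for all interior $p,q$, and that $\kappa_r:=\beta_rT\ge1$. Then
> $$R_{n,k}(L)\le C_r\left(\frac{\kappa_rk\log(nd)}n\right)^{2/r},\qquad R_{n,k}(\ell_{\log})\le C_r\frac{k\log(nd\kappa_r)}n.$$

The next two lemmas assume the hypotheses of Lemma 1.

> **Lemma 2.** For all $\theta$ and $\theta^\star$, with $Y\sim\hat y(\theta^\star)$,
> $$\mathbb E\exp\left(-\frac{L(\theta;Y)-L(\theta^\star;Y)}{2T}\right)\le\exp\left(-\frac{\mathrm{TV}(\hat y(\theta),\hat y(\theta^\star))^r}{2\kappa_r}\right).$$

**Proof of the lemma.** Write $p_t=(1-t)p+tq$. For interior $p,q$, the left side below equals $(1-t)B(p\|p_t)+tB(q\|p_t)$. Hence
$$H(p_t)-(1-t)H(p)-tH(q)\ge\big[(1-t)t^r+t(1-t)^r\big]\frac{\|q-p\|_1^r}{2\beta_r},\tag{2}$$
and this extends to the whole simplex by continuity. Take $p=\hat y(\theta)$, use $F(\theta)\ge\langle\theta,p_t\rangle+H(p_t)$, divide by $t$, and let $t\to0$. This gives
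$$F(\theta)-\langle\theta,q\rangle-H(q)\ge\frac{\|q-\hat y(\theta)\|_1^r}{2\beta_r}\qquad\text{for all }q\in\triangle^d.\tag{3}$$
Let $\bar\theta=(\theta+\theta^\star)/2$. Add (3) at $\theta$ and at $\theta^\star$, both with $q=\hat y(\bar\theta)$. The triangle inequality and the convexity of $t^r$ yield
$$\Gamma:=F(\theta)+F(\theta^\star)-2F(\bar\theta)\ge\frac{\mathrm{TV}(\hat y(\theta),\hat y(\theta^\star))^r}{\beta_r}.\tag{4}$$

Next, let $p=\hat y(\theta^\star)$. We claim that, for every $\delta\in\mathbb R^d$,
$$F(\theta^\star+\delta)\ge F(\theta^\star)+T\log\sum_jp_je^{\delta_j/T}.\tag{5}$$
Let $q_j\propto p_je^{\delta_j/T}$. Since $q$ and $p$ have the same support, $p_t$ lies in the simplex for small negative $t$ as well. If $H^{\mathrm S}$ denotes Shannon's entropy, then $TH^{\mathrm S}-H$ is concave, because $Q_p\le T\chi_p^2$. Therefore
$$\psi(t):=\langle\theta^\star,p_t\rangle+H(p_t)+T\,\mathrm{KL}(p_t\|p)$$
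is convex. Optimality of $p$ gives $\psi(-t)\le\psi(0)+O(t^2)$. By convexity,
$$\psi(1)-\psi(0)\ge\frac{\psi(0)-\psi(-t)}{t}\ge-O(t).$$
Thus $\psi(1)\ge\psi(0)=F(\theta^\star)$. It follows that $F(\theta^\star+\delta)\ge F(\theta^\star)+\langle\delta,q\rangle-T\,\mathrm{KL}(q\|p)$, which is (5).

With $\delta=\bar\theta-\theta^\star$, inequality (5) reads $\mathbb E\,e^{-(L(\bar\theta;Y)-L(\theta^\star;Y))/T}\le1$. The lemma now follows from (4) and the identity
$$\tfrac12\big(L(\theta;y)-L(\theta^\star;y)\big)=L(\bar\theta;y)-L(\theta^\star;y)+\tfrac12\Gamma.\qquad\blacksquare$$

We next round the scores. For $0<\zeta\le\frac12$, let $K=\lceil\zeta^{-1}\log(d/\zeta)\rceil$ and
$$[\theta]_j:=-T\zeta\min\left\{K,\left\lfloor\frac{\max_l\theta_l-\theta_j}{T\zeta}\right\rfloor\right\}.$$

> **Lemma 3.**
>
> 1. $L([\theta];y)\le L(\theta;y)+3T\zeta$ for every $y$.
> 2. $\|\hat y([\theta])-\hat y(\theta)\|_1^r\le6\kappa_r\zeta$.
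> 3. For any $N$ inputs, the tuple $([A_iw+b_i])_{i\le N}$ takes at most $(Nd^2K+1)^k$ values as $w$ ranges over $\mathbb R^k$.

**Proof of the lemma.** Shift $\theta$ so that $\max_l\theta_l=0$. Then $[\theta]\ge\theta$. Let $p=\hat y([\theta])$, let $l$ be a top class, and let $j$ satisfy $[\theta]_j=-T\zeta K$. Swapping these two scores leaves $F$ unchanged. Applying (5) at $[\theta]$ to this swap gives
$$p_j(e^{\zeta K}-1)\le p_l(1-e^{-\zeta K}),$$
so $p_j\le e^{-\zeta K}\le\zeta/d$.

The remaining classes therefore have total mass at least $1-\zeta$, and they satisfy $\theta_j\ge[\theta]_j-T\zeta$. A second application of (5) at $[\theta]$ gives
$$F(\theta)\ge F([\theta])+T\log\big((1-\zeta)e^{-\zeta}\big)\ge F([\theta])-3T\zeta.$$
This proves the first claim. For the second, apply (3) at $[\theta]$ with $q=\hat y(\theta)$. The left side of (3) is then at most $F([\theta])-F(\theta)\le3T\zeta$.

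Finally, the tuple is determined by which of the inequalities $\theta_l-\theta_j\ge sT\zeta$ hold, for $1\le s\le K$, at each input. These are at most $Nd^2K$ affine inequalities in $w$. Any $M$ affine inequalities in $\mathbb R^k$ have at most $\sum_{i\le k}\binom Mi\le(M+1)^k$ truth patterns. $\blacksquare$

**Proof of Lemma 1.** The bounds are trivial for $n<16$. Set
$$\xi=\frac1{rn^2d},\qquad\zeta=\frac{\xi^r}{6\kappa_r}.$$
Rounding then moves predictions by at most $\xi$ in $\ell_1$. On $2n$ inputs, there are at most $e^\Lambda$ rounded tuples, with $\Lambda=C_rk\log(nd\kappa_r)$.

We condition on the training inputs and write $\theta_i^\star$ and $p_i$ for the true scores and distributions. We use only that the empirical loss of $\hat w$ is at most that of $w^\star$.

*Fenchel-Young loss.* For a rounded tuple $\vartheta$, let $q_i=\hat y(\vartheta_i)$ and
$$M_\vartheta=\exp\sum_i\left(\frac{\mathrm{TV}(q_i,p_i)^r}{2\kappa_r}-\frac{L(\vartheta_i;Y_i)-L(\theta_i^\star;Y_i)}{2T}\right).$$
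Lemma 2 gives $\mathbb EM_\vartheta\le1$, so $\mathbb E\log\max_\vartheta M_\vartheta\le\Lambda$ by Jensen's inequality. Evaluate this at the tuple of $\hat w$, and apply the first two parts of Lemma 3. We obtain
$$\mathbb E\sum_i\mathrm{TV}(p_{\hat w}(X_i),p_i)^r\le2\kappa_r(\Lambda+1)+1.\tag{6}$$

*Log loss.* Take instead
$$M_\vartheta=\prod_ie^{\mathrm{TV}(q_i,p_i)^2/2}\sqrt{\frac{q_i(Y_i)+\xi}{p_i(Y_i)}}.$$
We have $\sum_y\sqrt{p_y(q_y+\xi)}\le1-\frac12\mathrm{TV}(p,q)^2+\sqrt{d\xi}$ and $\sqrt{d\xi}\le1/n$, so $\mathbb EM_\vartheta\le e$. At the tuple of $\hat w$, the product of square roots is at least one. Hence
$$\mathbb E\sum_i\mathrm{TV}(p_{\hat w}(X_i),p_i)^2\le2(\Lambda+1)+1.\tag{7}$$

*New inputs.* We use Theorem 6 of Maurer and Pontil (2009). Consider a class of $[0,1]$-valued functions that has, on any $2n$ points, a sup-norm cover of radius $1/n$ and size at most $\mathcal N$. Let $n\ge16$ and $u=\log(10\mathcal N/\eta)$. Then, with probability at least $1-\eta$, every $f$ in the class satisfies
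$$Pf\le P_nf+\sqrt{18V_n(f)u/n}+15u/(n-1).$$
Here $Pf$, $P_nf$ and $V_n(f)$ are the mean, the sample mean and the sample variance. Since $V_n(f)\le2P_nf$, integrating over $\eta$ gives
$$\mathbb E\sup_f\,(Pf-2P_nf)\le C\log(10\mathcal N)/n.$$

Apply this to the functions $x\mapsto\mathrm{TV}(p_w(x),p_{w^\star}(x))^s$, with $s=r$ for (6) and $s=2$ for (7). Choosing one $w$ for each rounded tuple gives a cover with $\mathcal N\le e^\Lambda$.

The bound for $\ell_{\log}$ follows. The bound for $L$ follows from $\mathbb E\,\mathrm{TV}^2\le(\mathbb E\,\mathrm{TV}^r)^{2/r}$. There we may drop $\kappa_r$ from the logarithm, because the claim is trivial when $\kappa_r>n$. $\blacksquare$

### A.2 Proof of Proposition 1, part 2

**Dual form of the constants.** Every interior $p$ equals $\hat y(\theta)$ for some $\theta$. By A.4 and the inverse function theorem, $\hat y$ is $C^1$ near $\theta$. Its Jacobian $J$ inverts the form $Q_p$ on vectors with zero sum, so $\delta^\top J\delta=Q_p(J\delta)$. In the same way, $V=\operatorname{diag}(p)-pp^\top$ inverts $\chi_p^2$. Therefore
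$$\beta=\sup_{p,\delta}\frac{\|J\delta\|_1^2}{\delta^\top J\delta},\qquad T=\sup_{p,\delta}\frac{\delta^\top V\delta}{\delta^\top J\delta},\tag{8}$$
where $\delta$ ranges over nonconstant vectors.

**Upper bound.** For a regular problem, let $\bar J=\mathbb E[A^\top JA]\succ0$ and $\bar V=\mathbb E[A^\top VA]$, both evaluated at $w^\star$. The optimality condition for $L$ is
$$\sum_iA_i^\top\big(p_w(X_i)-e_{Y_i}\big)=0.$$
By the implicit function theorem, it has a local solution that is $C^1$ in the empirical frequencies of the pairs $(x,y)$. By convexity, this solution is the unique minimizer. The delta method then gives
$$\sqrt n(\hat w-w^\star)\Rightarrow G\sim\mathcal N(0,\bar J^{-1}\bar V\bar J^{-1}),\qquad4n\,\mathrm{err}(\hat w)\Rightarrow\mathbb E_X\|JAG\|_1^2.$$
By (8), the mean of this limit is at most $\beta\operatorname{tr}(\bar J^{-1}\bar V)\le\kappa k$.

**Lower bound.** Fix $0<T'<T$ and $0<\beta'<\beta$. By (8), there are pairs $(\theta_1,\delta_1)$ and $(\theta_2,\delta_2)$ with
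$$\delta_1^\top J_1\delta_1=\delta_2^\top J_2\delta_2=1,\qquad\delta_1^\top V_1\delta_1\ge T',\qquad\|J_2\delta_2\|_1^2\ge\beta'.$$
Take $w^\star=0$ and $2k$ equally likely inputs with scores $\theta_i+w_j\delta_i$, for $i\in\{1,2\}$ and $j\in[k]$. Then $\bar J=I/k$ and $\bar V\succeq T'I/(2k)$, so $\mathbb EG_j^2\ge kT'/2$.

The inputs with $i=2$ contribute at least $k\beta'T'/4$ to the mean of the limit. This proves $\mathrm{price}(L)\ge\kappa/4$. Fatou's lemma gives the bound on $\liminf_n nR_{n,k}(L)$.

**Maximum likelihood.** We use the theorem of Birch (1964). It concerns a multinomial model that, at an interior true parameter, has positive cell probabilities, a derivative of full rank and a continuous inverse. It states that the maximum likelihood estimator is asymptotically normal, with covariance the inverse Fisher information.

Regular problems satisfy these hypotheses, because an interior prediction determines its scores continuously up to a constant. The Fisher information $\mathcal I$ satisfies
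$$w^\top\mathcal Iw=\mathbb E\,\chi_p^2(JAw)\ge\mathbb E\|JAw\|_1^2.$$
With $G\sim\mathcal N(0,\mathcal I^{-1})$, the limit $\mathbb E_X\|JAG\|_1^2$ thus has mean at most $k$. Equality is approached with one weight, $JA=e_1-e_2$ and $p\to(\frac12,\frac12,0,\dots,0)$. $\blacksquare$

### A.3 Proof of Proposition 2

For Shannon's entropy, $Q_p=\chi_p^2$, so $T=1$, $\beta\le1$ and $\kappa=1$.

For the other entropies, write
$$z_j=v_j/p_j,\qquad N=\|p\|_\alpha,\qquad\pi_j=p_j^\alpha/N^\alpha,\qquad E(z)=\sum_jp_j^\alpha z_j^2.$$
For the Tsallis, norm and squared norm entropies, differentiation shows that $Q_p(v)$ equals, respectively,
$$E(z),\qquad(\alpha-1)N^{1-\alpha}\min_{s\in\mathbb R}E(z-s\mathbf 1),\qquad N^2\big[(\alpha-1)\operatorname{Var}_\pi z+(\mathbb E_\pi z)^2\big].$$
Let $1<\alpha\le2$. The third form then lies between $(\alpha-1)N^{2-\alpha}E(z)$ and $N^{2-\alpha}E(z)$.

**Bounds on $T$.** Since $p_j\le N\le1$, the three values of $T$ are at most $1$, $\alpha-1$ and $1$. Taking $z=(1,-1,0,\dots,0)$ and $p_1=p_2\to\frac12$ shows that they are at least $\frac12$, $\frac{\alpha-1}2$ and $\frac{\alpha-1}2$.

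**Bounds on $\beta$.** For any vector $z$, the Cauchy-Schwarz inequality gives
$$\Big(\sum_jp_j|z_j|\Big)^2\le E(z)\sum_jp_j^{2-\alpha}\le d^{\alpha-1}E(z).$$
Since $v$ has zero sum, $\|v\|_1\le2\sum_jp_j|z_j-s|$ for every $s$. Using also $d^{1/\alpha-1}\le N\le1$, the three values of $\beta$ are at most
$$d^{\alpha-1},\qquad\frac{4d^{\alpha-1}}{\alpha-1},\qquad\frac{d^{2-2/\alpha}}{\alpha-1}.$$

The first and third bounds are attained within a factor $2/3$ by uniform $p$, with $z$ made of balanced signs on $2\lfloor d/2\rfloor$ classes and zero elsewhere. For the second, put mass $\frac12$ on one class and spread the rest uniformly. Balanced signs on $2\lfloor(d-1)/2\rfloor$ light classes give $\beta\ge(d-1)^{\alpha-1}/(3(\alpha-1))$.

**Infinite cases.** Let $p_1=p_2=\varepsilon\to0$ and $v=e_1-e_2$, so that $\chi^2_p(v)=2/\varepsilon$. The Tsallis form is $2\varepsilon^{\alpha-2}$. This gives $\beta=\infty$ for $\alpha>2$, and $T=\infty$ for $\alpha<1$. For $\alpha<1$, the Rényi form is at least $\alpha/\sum_jp_j^\alpha\ge\alpha/d$ times the Tsallis form, so again $T=\infty$. $\blacksquare$

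### A.4 Proof of Proposition 3

The uniform distribution on $2s$ classes is the midpoint of two uniform distributions on disjoint sets of $s$ classes. By (2) with $r=2$ and $t=\frac12$, its entropy exceeds theirs by at least $1/(2\beta)$. Hence $\max H\ge\lfloor\log_2d\rfloor/(2\beta)$.

Blondel et al. (2020, Proposition 5) show that the margin equals $\sup_pH(p)/(1-\|p\|_\infty)$, which is at least $\max H$. If $T=\infty$, there is nothing more to prove. Otherwise, $TH^{\mathrm S}-H$ is concave and vanishes at the vertices, so $T\log2\ge H(\frac12,\frac12,0,\dots,0)$. Multiplying the bounds gives the result. $\blacksquare$

### A.5 Proof of Proposition 4

**Upper bounds.** For $\alpha\le2$, combine Propositions 1 and 2. For $\alpha>2$, we have $Q_p\le\chi_p^2$ and
$$B(q\|p)=\sum_j\int_{p_j}^{q_j}(q_j-t)\,t^{\alpha-2}\,dt\ \ge\ \sum_j\frac{|q_j-p_j|^\alpha}{\alpha(\alpha-1)}\ \ge\ \frac{\|q-p\|_1^\alpha}{\alpha^2d^{\alpha-1}}.$$
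The first inequality replaces $t^{\alpha-2}$ by $(t-\min(p_j,q_j))^{\alpha-2}$. Lemma 1 now applies with $r=\alpha$, $T=1$ and $\beta_r=\alpha^2d^{\alpha-1}$.

**A binary input.** We prepare the lower bound for an arbitrary consistent convex loss $\ell$, so that it also serves in §A.7. Let
$$\gamma(s)=(s,0,-m,\dots,-m).$$
By (1), for $|s|<m$ we have $\hat y(\gamma(s))=(\pi,1-\pi,0,\dots,0)$, where $s=m(\pi^{1/m}-(1-\pi)^{1/m})$. Thus $\pi(0)=\frac12$ and $0<\pi'(s)\le2^\alpha$.

The functions $f_y(s)=\ell(\gamma(s);y)$, for $y\in\{1,2\}$, are finite and convex on $(-m,m)$. By consistency,
$$\pi f_1'+(1-\pi)f_2'=0\quad\text{almost everywhere}.\tag{9}$$
Let $g$ be the right derivative of $f_2$ at $0$. We claim that $g>0$. Set $\Delta_y=f_y(0)-f_y(-m/2)$ and $\pi_0=\pi(-m/2)<\frac12$. Consistency at these two points gives
$$\Delta_1+\Delta_2<0<\pi_0\Delta_1+(1-\pi_0)\Delta_2.$$
Hence $\Delta_2>0$, and $g>0$ by convexity. For the Fenchel-Young loss, $g=\frac12$.

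> **Lemma 4.** Let $\nu=n/(2k)\ge1$. Suppose that $\theta^0,\delta\in\mathbb R^d$ and $\varepsilon,z>0$ satisfy the following, where $p=\hat y(\theta^0)$ and $q=\hat y(\theta^0+2\delta)$.
>
> 1. $\mathrm{TV}(\hat y(\theta^0+t\delta),p)\ge\varepsilon$ for all $t\ge1$.
> 2. $\mathrm{TV}(q,p)\le6\varepsilon$, and the support of $q$ is contained in that of $p$.
> 3. For $y$ in the support of $p$, the values $\ell(\theta^0+\delta;y)$ and $\ell(\theta^0+2\delta;y)$ are finite and differ by at most $z$.
> 4. $z(12\nu\varepsilon+\sqrt\nu)\le10^{-6}\,2^{-\alpha}g$.
>
> Then $R_{n,k}(\ell)\ge\varepsilon^2/80$.

**Proof of the lemma.** Let $\sigma=2^{-\alpha}/(1000\sqrt\nu)$, so that $2\sigma<m$. Take $w^\star=0$ and $2k$ equally likely inputs. For each $j\in[k]$, one input has scores $\gamma(\sigma w_j)$ and another has scores $\theta^0+w_j\delta$. The empirical loss splits into convex terms $\sum_j\Phi_j(w_j)$. We fix $j$ and compare $\Phi_j(2)$ with $\Phi_j(1)$.

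*First input.* Let $N_y$ count its occurrences with label $y$. Set $N=N_1+N_2$ and $W=N_1-N_2$. The variable $W$ is symmetric, with $\mathbb EW^2=\nu$ and $\mathbb EW^4\le4\nu^2$. The Paley-Zygmund inequality gives $\Pr(W\ge\sqrt\nu/2)\ge9/128$. Markov's inequality gives $\Pr(N>60\nu)\le1/60$.

With probability at least $1/20$, we therefore have both $W\ge\sqrt\nu/2$ and $N\le60\nu$. On this event, for $s\in[\sigma,2\sigma]$,
$$N\pi(s)-N_1\le120\,\nu\,2^\alpha\sigma-\sqrt\nu/4\le-\sqrt\nu/8.$$
By (9), almost everywhere on this interval,
$$N_1f_1'+N_2f_2'=\frac{f_2'}{\pi}\,(N\pi-N_1)\le-\frac{g\sqrt\nu}{8}.$$
The loss at this input thus falls by at least $G:=2^{-\alpha}g/8000$ between $w_j=1$ and $w_j=2$.

*Second input.* Let $Z(y)=\ell(\theta^0+2\delta;y)-\ell(\theta^0+\delta;y)$. Consistency gives $\mathbb E_qZ\le0$, so $\mathbb E_pZ\le12\varepsilon z$. The total change $U$ in the loss at this input has mean at most $12\nu\varepsilon z$ and variance at most $\nu z^2$. By condition 4, $\mathbb E[U]_+\le G/40$. Hence $\Pr(U\ge G)\le1/40$.

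With probability at least $1/40$, we thus have $\Phi_j(2)<\Phi_j(1)$, and convexity forces $\hat w_j>1$. By condition 1, the second input then contributes at least $\varepsilon^2/(2k)$ to the error. Summing over $j$ completes the proof. $\blacksquare$

We now apply Lemma 4 to $L$. Its derivative along any vector $\mathbf 1_S$ lies in $[-1,1]$, so condition 3 holds whenever $\delta=z\mathbf 1_S$.

**Lower bound for $\alpha\le2$.** Let $d'=2\lfloor d/2\rfloor$. Let $\theta^0$ equal $0$ on $d'$ classes, and $-m$ on the remaining class if there is one. Let $S$ contain half of the $d'$ classes.

For $t\ge0$, the prediction at $\theta^0+t\mathbf 1_S$ gives $S$ a mass $\frac12+u(t)$, and its total variation distance from $p$ is $u(t)$. By (1), until $u$ reaches $\frac12$,
$$\frac{dt}{du}=2d'^{\,1-\alpha}\big[(1+2u)^{\alpha-2}+(1-2u)^{\alpha-2}\big].$$
This is always at least $4d'^{\,1-\alpha}$, and it is at most $6d'^{\,1-\alpha}$ for $u\le\frac14$.

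For $\varepsilon\le\frac14$, take $z=6\varepsilon d'^{\,1-\alpha}$ and $\delta=z\mathbf 1_S$. Then $u(z)\ge\varepsilon$ and $u(2z)\le3\varepsilon$, which gives conditions 1 and 2. Condition 4 holds for
$$\varepsilon=c\min\{1,(d'^{\,\alpha-1}/\nu)^{1/2}\}$$
with $c$ small enough.

For the multi-label example in §4, take $S=\{y:y_1=1\}$. At its first input, every structure with another label switched on scores at least $m$ below the maximum. The loss there is consequently the same as along $\gamma$.

**Lower bound for $\alpha>2$.** Let $s\ge1$ be an integer with $2s+2\le d$, and let $\varepsilon\le\frac14$. Let $p$ give mass $\frac12-\varepsilon$ to each of classes 1 and 2. Let it give mass $\varepsilon/s$ to each class in two further disjoint sets $S$ and $S'$ of size $s$.

Set $\theta_j^0=mp_j^{1/m}$ on the support of $p$, and $\theta_j^0=-m$ elsewhere. Then $\hat y(\theta^0)=p$ and $\tau(\theta^0)=0$. Take
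$$\delta=z_0\mathbf 1_S,\qquad z_0=m(2\varepsilon/s)^{\alpha-1}.$$

Suppose that the prediction at $\theta^0+t\delta$ is at distance less than $\varepsilon$ from $p$. Then both $S$ and $S'$ have mass in $(0,2\varepsilon)$. By (1), their scores differ by less than $z_0$, so $t<1$. This proves condition 1.

Raising scores cannot lower the threshold. Hence no class outside $S$ gains mass, and, since $m<1$,
$$\mathrm{TV}(q,p)\le q(S)\le s(3z_0/m)^m=2\cdot3^m\varepsilon\le6\varepsilon.$$
This proves condition 2.

Finally, let
$$\varepsilon=c\min\{1,(s^{\alpha-1}/\nu)^{1/\alpha}\}.$$
Because $\alpha>2$, both $\nu\varepsilon z_0$ and $\nu z_0^2$ are at most $C_\alpha\nu\varepsilon^\alpha s^{1-\alpha}\le C_\alpha c^\alpha$. Condition 4 therefore holds with $z=z_0$ when $c$ is small enough in terms of $\alpha$. Taking $s=\lfloor(d-2)/2\rfloor$ completes the proof. $\blacksquare$

### A.6 Proof of Proposition 5

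Let $G(t)=\int_0^t\omega$. The optimality conditions for $p=\hat y(\theta)$ are $\theta_j-\tau=G(p_j)$ on the support and $\theta_j\le\tau$ elsewhere. The threshold $\tau(\theta)=\max_j\theta_j-G(\max_jp_j)$ is continuous.

We have $\ell_{\log}(\theta;y)=\varphi(\theta_y-\tau(\theta))$, where $\varphi=-\log G^{-1}$ on $(0,G(1)]$ and $\varphi=\infty$ on $(-\infty,0]$. The function $\varphi$ is nonincreasing. Since $\varphi'(G(t))=-1/(t\omega(t))$, it is convex exactly under condition 1.

Along a line of scores with a fixed support of size at least two, differentiate the optimality conditions twice. Using $\sum_j\ddot p_j=0$, we obtain
$$\omega'(p_j)\dot p_j^2+\omega(p_j)\ddot p_j=-\ddot\tau,\qquad\ddot\tau\sum_j\frac1{\omega(p_j)}=-\sum_j\frac{\omega'(p_j)}{\omega(p_j)}\dot p_j^2.\tag{10}$$
Every velocity $\dot p$ with zero sum occurs, by taking $\dot\theta_j=\omega(p_j)\dot p_j$.

**Sufficiency.** It is enough to show that $\tau$ is convex. Fix $\theta$ with support $S$, and let $\tau_S$ be the threshold computed from the classes in $S$ alone. Deleting classes cannot raise the threshold, so $\tau\ge\tau_S$, with equality at $\theta$.

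Near $\theta$, the function $\tau_S$ is convex by (10) and condition 2, or affine if $|S|=1$. Thus $\tau$ has a local supporting affine function at every point. A continuous function with this property is convex. Indeed, if it exceeded one of its chords, the difference would be locally constant at its leftmost maximizer, which is impossible.

**Necessity.** Given $p$ and $v$, use $d+1$ classes, with probabilities $((1-\varepsilon)p,\varepsilon)$ and velocity $(v,0)$. Convexity of $-\log p_{d+1}$ gives $\ddot p_{d+1}\le0$. The first identity in (10) then gives $\ddot\tau\ge0$. The second identity gives condition 2 as $\varepsilon\to0$.

Along the line $se_1$, the first class has probability $t\in(0,1)$ when
$$s=G(t)-G\big((1-t)/(d-1)\big).$$
If $\log t$ is a concave increasing function of $s$, then $s$ is convex in $\log t$. Letting $d\to\infty$ shows that $G(t)$ is convex in $\log t$, which is condition 1.

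For Tsallis entropies, $\omega(t)=t^{\alpha-2}$, and the last claim follows. $\blacksquare$

### A.7 Proof of Proposition 6

**Convex losses.** We use the last construction of §A.5 with $s=1$, $S=\{3\}$ and $S'=\{4\}$. Conditions 1 and 2 of Lemma 4 do not involve the loss. As $\varepsilon\to0$, we have $\delta\to0$ and
$$\theta^0\to\bar\theta:=m(a,a,0,0,-1,\dots,-1),\qquad a=2^{1-\alpha}<\tfrac12.$$

We claim that $\bar\theta$ is interior to the domain of $\ell(\cdot;y)$ for each $y\le4$. By consistency, this convex domain contains the open set $O_y=\{\theta:\hat y_y(\theta)>0\}$. For $y\in\{1,2\}$, we have $\bar\theta\in O_y$.

For $y\in\{3,4\}$, note that $\bar\theta$ is the midpoint of
$$m(2a,0,0,0,-1,\dots,-1)\qquad\text{and}\qquad m(0,2a,0,0,-1,\dots,-1).$$
At either point, a nonnegative threshold would give total mass at most $(2a)^m<1$. The threshold is therefore negative, and both points lie in $O_3\cap O_4$. This proves the claim.

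A convex function is Lipschitz near any interior point of its domain. So, for all small $\varepsilon$, condition 3 holds with $z=\lambda z_0$, where $\lambda$ depends only on $\ell$. As in §A.5, condition 4 then holds for $\varepsilon=c\,\nu^{-1/\alpha}$, with $c$ small enough in terms of $\ell$ and $\alpha$. Lemma 4 gives the result.

**Hardness.** Consider the scores $(t,-t,0)$ at $t=0$. There $\dot p_3=0$ and $\omega'>0$, so (10) gives $\ddot p_3>0$. Hence, for some $a_\alpha>0$,
$$\log\big(3\hat y_3(t,-t,0)\big)=(a_\alpha+o(1))\,t^2\qquad\text{as }t\to0.$$

Let $([k],E)$ be a graph without isolated vertices, and let $\mu$ be the size of its maximum cut. Fix small rationals $\varepsilon,\eta>0$. We create two kinds of example.

- For each edge $ij$, use scores $\varepsilon(w_i-w_j)(1,-1,0)$ and label 3.
- For each vertex $i$ and each sign, use scores $(0,\ 2(\pm w_i-1)/\eta-1,\ -1)$ and label 1.

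Since $m<1$, the vertex examples have total loss zero on $[-1,1]^k$, and infinite total loss outside $[-1-\eta,1+\eta]^k$. By convexity, the maximum of $\sum_{ij\in E}(w_i-w_j)^2$ over $[-\rho,\rho]^k$ is $4\rho^2\mu$.

Therefore, if $\varepsilon$ and $\eta$ are small enough in terms of $\alpha$, the quantity $|E|\log3$ minus the minimum total log loss is within one percent of $4a_\alpha\varepsilon^2\mu$. There are at most $5|E|\le10\mu$ examples. A sufficiently small constant additive approximation to the minimum average loss would thus approximate $\mu$ within two percent. Approximating $\mu$ within any fixed ratio below $17/16$ is NP-hard (Håstad, 2001). $\blacksquare$
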